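\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\LR}{\mathcal L}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\II}{\mathbb I}
\newcommand{\data}{\mathfrak D}
\newcommand{\dist}{\operatorname{dist}}

\title{Necessary and Sufficient Conditions for Consistent Bayesian\\ Spatial Domain Partitioning with Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spatial domain random partition model (Spat-RPM) of Huang and Sang cuts a uniform spanning tree of a $K\times K$ grid into a Poisson$(\lambda)$ number of clusters. Its consistency has been proved for coarse grids and exponentially small $\lambda$. We determine which of these restrictions are needed. Consider $k_0$ regions whose regression coefficients, of dimension $d\ge2$, are well separated in a ball of bounded radius $r_n$, and let the working variance be at least the noise variance. Under a mild growth condition, the posterior recovers $k_0$ and every region, for all such truths, if and only if
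\[
k_0^{1/2}\bigl(n^{1/2}r_n+nr_n^2/K\bigr)\ll\log(1/\lambda)\ll k_0^{-1-2/d}nr_n^2 .
\]
Thus the grid may be much finer than the data, but $\lambda$ must be exponentially small on every grid, because otherwise a thin extra cluster along the true boundary improves the fit. The condition enlarges the known range of $k_0$ to the largest possible one, and a data-driven $\lambda$ attains it. We also improve the contraction rate by a power of $k_0$ and remove its logarithmic factors. When neighbouring jumps are comparable to the minimal separation, the rate is minimax for up to $n/\log^2n$ regions. The proofs rest on two spanning tree estimates that hold at every mesh size.
\end{abstract}

\section{Introduction}

In spatially clustered regression, a response and $d$ covariates are recorded at $n$ locations, and the regression coefficient is constant on each of $k_0$ unknown regions. Random spanning trees give priors for this problem whose clusters are connected and otherwise free in shape \cite{Teix,Luo}. Huang and Sang \cite{HS} put such a prior on a $K\times K$ grid of blocks, with a Poisson$(\lambda)$ number of clusters. They proved that the resulting model, Spat-RPM, recovers both $k_0$ and the partition under infill asymptotics. For coefficients that are well separated in a ball of radius $r_n$, their theorem requires $k_0^{2+3/d}/r_n=O(n^\tau)$ with $\tau<1/2$, many observations in every block, and an exponentially small $\lambda$. Its best contraction rate is $k_0^{1+3/d}r_n^{-1}n^{-1/2}\log^{1/2+\alpha}n$, with $\alpha>0$.

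This theory has since been carried over to local feature selection \cite{HPSL} and, for fixed $k_0$ and at the same rate, to object-valued responses \cite{BS}. Huang, Peng and Sang \cite{HPS} replace the prior by a two-level quotient graph prior, which adapts to $k_0$ and contracts faster than the rate of \cite{HS}. For a single smooth boundary, see \cite{KT,LG}. The results on spanning tree models just listed give sufficient conditions. They leave open whether the restrictions on $K$, $\lambda$ and $k_0$ come from the model or from the proofs.

We answer this question for Spat-RPM, without changing the prior. Theorem \ref{th:suff} proves consistency for a larger set of hyperparameters and at a faster rate. It contains the main theorem of \cite{HS}, and it allows grids on which almost all blocks are empty. Theorem \ref{th:iff} shows that this set cannot be enlarged. In particular, $k_0^{3/2+2/d}\ll r_nn^{1/2}$ is the limit for recovering every region. Theorem \ref{th:beyond} shows that the partition error still contracts beyond that limit.

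The argument in \cite{HS} sums over all partitions of the blocks, so its cost grows like $K^2$. Comparisons between tree counts and boundary length \cite{HS,Tapp,PT} also work at the scale of one block. We work at the scale on which the data carry information. We show that following a boundary of length $P$ to within distance $h$ costs a factor $\exp(-CP/h)$ in prior mass, apart from a power of $K$ per cluster. We also show that, outside a set of exponentially small prior mass, a cluster contains a small solid rectangle in most of the places it visits. Both estimates use Wilson's algorithm \cite{Wil} and the filling-in technique of \cite{Sch,BM}. Forcing a spanning tree along a prescribed route appears in \cite{BCK}. We combine them with a Peierls-type count and the prior mass and testing method of \cite{GGV}.

Section \ref{sec:model} recalls the model and Section \ref{sec:main} states the results. All proofs are in the Supplementary Material that follows.

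\section{Methodology}\label{sec:model}

\subsection{The prior on partitions}

Divide $\D=[0,1]^2$ into $K^2$ square blocks. We identify each block with its centre, call it a vertex, and join blocks that share a side. Spat-RPM draws a uniform spanning tree $\T$ of this graph and, independently, an integer $k$ with
\[
\PP(k)\propto\lambda^k/k!,\qquad 1\le k\le K^2 .
\]
It then cuts $k-1$ edges of $\T$, chosen uniformly. The $k$ remaining trees define a partition $\pi^*=\{\D_1^*,\dots,\D_k^*\}$ of $\D$. We write $L=\log(1/\lambda)$.

\subsection{Linear regression setting}

The data are $\data=\{(s_i,x_i,y_i)\}_{i=1}^n$, with
\[
y_i=x_i^T\theta_0(s_i)+\xi_i .
\]
The errors $\xi_i$ are i.i.d.\ $N(0,\sigma_0^2)$ and independent of the design $\{(s_i,x_i)\}$. The true partition is $\pi_0=\{\D_{l,0}\}_{l=1}^{k_0}$ with $k_0\ge2$, and $\theta_0(s)=\theta_{l,0}\in\mathbb R^d$ on $\D_{l,0}$. We call its members regions and the members of $\pi^*$ clusters. The truth may vary with $n$.

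Given $\pi^*$ and the design, the model takes independent coefficients
\[
\theta_j\sim N\Bigl(0,\ \gamma n\sigma^2\Bigl\{\sum_{s_i\in\D_j^*}x_ix_i^T\Bigr\}^\dagger\Bigr),
\]
where $\dagger$ is the pseudoinverse. It sets $\theta(s)=\theta_j$ on $\D_j^*$ and uses the likelihood $y_i\sim N(x_i^T\theta(s_i),\sigma^2)$. The numbers $d,\gamma,\sigma,\sigma_0$ are fixed and positive.

\section{Main result}\label{sec:main}

\subsection{Notations}

We write $|A|$ for area or cardinality, $\#A$ for the number of locations in $A$, and $N(A,u)$ for the least number of discs of radius $u$ covering $A$. Norms are Euclidean and boundaries are taken in $\mathbb R^2$. Positive constants $c,C$ do not depend on $n$ and may differ between occurrences. We write $a\ll b$ when $b/a\to+\infty$, and $a\asymp b$ when $c\le a/b\le C$.

The partition error is
\[
\epsilon=\epsilon(\pi^*,\pi_0)=2-\sum_j\max_l|\D_j^*\cap\D_{l,0}|-\sum_l\max_j|\D_j^*\cap\D_{l,0}| .
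\]
Its sample version $\epsilon_n$ replaces each area $|A|$ by $\#A/n$. These distances go back to \cite{vD} and satisfy the triangle inequality \cite[Proposition 2]{HS}.

\subsection{Assumptions and main theorems}

\begin{assumption}\label{as:loc}
The locations $s_i$ are i.i.d., with a density between $c$ and $C$ on $\D$.
\end{assumption}

\begin{assumption}\label{as:geo}
For every $l$, $|\D_{l,0}|\asymp k_0^{-1}$ and $N(\partial\D_{l,0},u)\le Ck_0^{-1/2}/u$ for $0<u\le k_0^{-1/2}$. For $0\le t\le c$, the set $\D_{l,0}(t)=\{s\in\D_{l,0}:\dist(s,\partial\D_{l,0})\ge t\}$ is path connected or empty.
\end{assumption}

\begin{assumption}\label{as:gap}
There are $0<\Delta_n\le J_n$ with $\Delta_n\le C$ such that, for all $s,s'\in\D$,
\[
\min_{l\ne l'}\|\theta_{l,0}-\theta_{l',0}\|\ge\Delta_n,\qquad
\|\theta_0(s)-\theta_0(s')\|\le J_n\bigl(1+k_0^{1/2}\|s-s'\|\bigr),
\]
and $\max_l\|\theta_{l,0}\|\le Ck_0^{1/2}(1+J_n)$.
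\end{assumption}

\begin{assumption}\label{as:cov}
The pairs $(s_i,x_i)$ are independent, $\|x_i\|\le C$, and the eigenvalues of $\EE(x_ix_i^T\mid s_i)$ lie between $c$ and $C$.
\end{assumption}

Assumptions \ref{as:loc}, \ref{as:geo} and \ref{as:cov} restate those of \cite{HS}. In Assumption \ref{as:gap}, $J_n$ bounds the jump between nearby regions. The coefficient assumption of \cite{HS} is
\begin{equation}\label{eq:ball}
\max_l\|\theta_{l,0}\|\le r_n,\qquad ck_0^{-1/d}r_n<\min_{l\ne l'}\|\theta_{l,0}-\theta_{l',0}\|<C .
\end{equation}
It implies Assumption \ref{as:gap} with $\Delta_n=ck_0^{-1/d}r_n$ and $J_n=2r_n$.

Two quantities govern the posterior:
\[
a_n=k_0^{1/2}\bigl(n^{1/2}J_n+nJ_n^2/K\bigr),\qquad b_n=n\Delta_n^2/k_0 .
\]
On the logarithmic scale, $a_n$ is the cost of fitting the true boundaries and $b_n$ is the least cost of missing a region.

\begin{assumption}\label{as:growth}
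$k_0\log(nK)=O(a_n)$.
\end{assumption}

For a fixed truth, Assumption \ref{as:growth} only says that $\log K=O(n^{1/2})$.

\begin{theorem}\label{th:suff}
Let Assumptions \ref{as:loc}--\ref{as:growth} hold and let $a_n\ll L\ll b_n$. Suppose that either $\sigma\ge\sigma_0$ or $K^2\log n=O(L)$. There is a constant $C$ such that, for any sequence $t_n$ with $a_n\le t_n\ll L$, with probability tending to one,
\[
\PP\Bigl(|\pi^*|=k_0,\ \max(\epsilon,\epsilon_n)\le\frac{Ct_n}{n\Delta_n^2}\Bigm|\data\Bigr)\ge1-e^{-t_n}.
\]
\end{theorem}

\begin{remark}
The hypotheses of \cite[Theorem 1]{HS} include (\ref{eq:ball}) and imply $a_n\log^{\alpha_2}n+K^2\log n\ll L\ll b_n$, as well as Assumption \ref{as:growth}. That theorem is the case $t_n=a_n\log^{\alpha_0}n$, $0<\alpha_0<\alpha_2$. Under (\ref{eq:ball}), the choice $t_n=a_n$ gives the rate
\[
k_0^{1/2+2/d}\bigl(K^{-1}+r_n^{-1}n^{-1/2}\bigr).
\]
When $\sigma\ge\sigma_0$ we may take $K\ge r_nn^{1/2}$. This improves the best rate of \cite{HS} by the factor $k_0^{1/2+1/d}\log^{1/2+\alpha}n$. In the simulation design of \cite[Section 4.1]{HS}, where $k_0\asymp n^{1/8}$ and $J_n\asymp\Delta_n\asymp k_0^{-1/2}$, the rate improves from $n^{-3/16}\log^{1.1}n$ to $n^{-3/8}$.
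\end{remark}

We turn to necessity. Call a deterministic sequence $(K,\lambda)$ \emph{consistent} for a truth if, for every $\eta>0$,
\[
\PP\bigl(|\pi^*|=k_0,\ \epsilon\le\eta/k_0\mid\data\bigr)\to1\quad\text{in probability}.
\]
Each region has area of order $1/k_0$, so this asks for the error to be negligible relative to every region. The conclusion of \cite[Theorem 1]{HS} implies consistency in this sense.

\begin{theorem}\label{th:iff}
Let $d\ge2$ and $\sigma\ge\sigma_0$. Fix sequences $k_0\ge2$, $r_n=O(1)$ and $(K,\lambda)$ satisfying Assumption \ref{as:growth} with $J_n=r_n$. Then $(K,\lambda)$ is consistent for every truth satisfying Assumptions \ref{as:loc}, \ref{as:geo}, \ref{as:cov} and (\ref{eq:ball}), with any constants, if and only if
\begin{equation}\label{eq:window}
k_0^{1/2}\bigl(n^{1/2}r_n+nr_n^2/K\bigr)\ll\log(1/\lambda)\ll k_0^{-1-2/d}nr_n^2 .
\end{equation}
If $k_0$ and $r_n$ are constant, the equivalence remains true when only truths that do not vary with $n$ are considered.
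\end{theorem}

The lower bound in (\ref{eq:window}) comes from what statistical physics calls wetting. An extra cluster can cover the true boundary and use a coefficient that fits both sides well. Refining the grid reduces its advantage, but only down to the order $k_0^{1/2}n^{1/2}r_n$.

\begin{corollary}\label{co:fixed}
Let $d\ge2$, $\sigma\ge\sigma_0$ and $\log K=O(n^{1/2})$. Spat-RPM is consistent for every fixed truth satisfying Assumptions \ref{as:loc}--\ref{as:cov} if and only if
\[
n^{1/2}+n/K\ll\log(1/\lambda)\ll n .
\]
It then contracts at the rate $K^{-1}+n^{-1/2}$. If $\lambda$ is instead given a prior that does not depend on $n$, consistency fails for some fixed truth.
\end{corollary}

The last statement proves a claim argued informally in \cite[Section S.4]{HS}.

Condition (\ref{eq:window}) can hold only if $k_0^{3/2+2/d}\ll r_nn^{1/2}$. For $d=2$ and $r_n\asymp1$ this is $k_0\ll n^{1/5}$, whereas \cite{HS} stops short of $n^{1/7}$. The next result reaches this limit without knowledge of $k_0$ or $r_n$. Let $\widehat S$ be the log Bayes factor of Spat-RPM with $(K,\lambda)=(n,1)$ against the model $y\sim N(0,\sigma^2I)$.

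\begin{corollary}\label{co:adapt}
Let Assumptions \ref{as:loc}, \ref{as:geo}, \ref{as:cov} and (\ref{eq:ball}) hold, with $\sigma\ge\sigma_0$. Suppose that $k_0^{3/2+2/d}\ll r_nn^{1/2}$ and $k_0^{1/2}\log n=O(r_nn^{1/2})$. Take $K=n$ and $L=\max(\widehat S,1)^{(2d+2)/(3d+4)}$. Then, in probability,
\[
\PP\bigl(|\pi^*|=k_0,\ \max(\epsilon,\epsilon_n)\le Ck_0^{1/2+2/d}r_n^{-1}n^{-1/2}\mid\data\bigr)\to1 .
\]
\end{corollary}

With more regions, exact recovery may fail, but the posterior still contracts.

\begin{theorem}\label{th:beyond}
Let Assumptions \ref{as:loc}--\ref{as:growth} hold, with $\sigma\ge\sigma_0$ and $a_n\ll n\Delta_n^2$. There are constants $c_1,C$ such that, for any sequence $t_n\ge a_n$, with probability tending to one and simultaneously for all $0<L\le c_1b_n$,
\[
\PP\Bigl(\bigl||\pi^*|-k_0\bigr|\le\frac{Ct_n}{L},\ \
\max(\epsilon,\epsilon_n)\le\frac{Ct_n}{n\Delta_n^2}+\frac{C(|\pi^*|-k_0)_+}{k_0}\Bigm|\data\Bigr)\ge1-e^{-t_n}.
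\]
\end{theorem}

For $L=c_1b_n$, the rate is again $a_n/(n\Delta_n^2)$. Suppose that $J_n\asymp\Delta_n$ and $K=n$. The rate is then $k_0^{1/2}/(n^{1/2}\Delta_n)$ for all $k_0=O(n\Delta_n^2/\log^2n)$. The following bound, a standard hypercube argument in the manner of \cite{KT}, shows that no procedure does better.

\begin{proposition}\label{pp:minimax}
Let $d\ge2$, $\Delta_n=O(1)$ and $2\le k_0\ll n\Delta_n^2$. There is a family of truths satisfying Assumptions \ref{as:loc}--\ref{as:cov}, with common constants and $J_n\asymp\Delta_n$, such that for large $n$ every estimator $\widehat\pi$ satisfies
$\PP\{\epsilon(\widehat\pi,\pi_0)\ge ck_0^{1/2}/(n^{1/2}\Delta_n)\}\ge1/8$ for some member of the family.
\end{proposition}

\begin{remark}
When $J_n\gg\Delta_n$, our best rate exceeds this lower bound by the factor $J_n/\Delta_n$. In that case we do not claim that it is optimal, or that it improves on other priors such as that of \cite{HPS}. Necessity is not settled here for $d=1$, for unbounded $r_n$, or for $\sigma<\sigma_0$. The example behind the lower bound in (\ref{eq:window}) uses a covariate law that differs between regions, as Assumption \ref{as:cov} permits. All results concern the exact posterior.
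\end{remark}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{proposition}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theproposition}{S.\arabic{proposition}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\begin{center}\large\bf Supplementary Material\end{center}

\noindent Sections \ref{s:not}--\ref{s:pre} set up the proof. Sections \ref{s:suff}--\ref{s:minimax} prove the results of the main text. Section \ref{s:num} bounds the posterior numerator, and Section \ref{s:graph} proves the spanning tree estimates.

\section{Additional notations and definitions}\label{s:not}

We abbreviate ``with probability tending to one'' to w.h.p. We write $B(z,R)$ for the set of vertices within distance $R$ of $z\in\D$.

Let $\Sigma_0=\bigcup_l\partial\D_{l,0}$, which contains $\partial\D$. Assumption \ref{as:geo} gives
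\begin{equation}\label{eq:geo}
N(\Sigma_0,u)\le Ck_0^{1/2}/u\quad(0<u\le2),\qquad \operatorname{diam}\D_{l,0}\le Ck_0^{-1/2}.
\end{equation}
For $u>k_0^{-1/2}$, the first bound follows from $N(\D,u)\le C/u^2$. For the second, the area bound puts each point of $\D_{l,0}$ within $Ck_0^{-1/2}$ of its boundary. So this connected set is covered by boundedly many discs of radius $Ck_0^{-1/2}$.

A \emph{configuration} consists of $\T$, the cut edges and the coefficients. Let $\Pi_k$ be its prior given $k$ and the design. Put $f_i=x_i^T\{\theta(s_i)-\theta_0(s_i)\}$ and
\[
\LR_U=\exp\Bigl\{\sigma^{-2}\sum_{s_i\in U}(\xi_if_i-f_i^2/2)\Bigr\},\qquad
\LR=\LR_\D,\qquad Z_k(\A)=\int_\A\LR\,d\Pi_k .
\]
We write $Z_k$ for the integral over all configurations. Then
\[
\PP(\A\mid\data)=\frac{\sum_k\lambda^kZ_k(\A)/k!}{\sum_k\lambda^kZ_k/k!}.
\]
Let $\EE_\xi$ be expectation over the errors. If $\sigma\ge\sigma_0$, then
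\begin{equation}\label{eq:fubini}
\EE_\xi\LR_U\le1,\qquad \EE_\xi Z_k(\A)\le\Pi_k(\A).
\end{equation}
For $\delta>0$, define
\[
W_\delta=\{s:\|\theta(s)-\theta_0(s)\|\ge\delta\},\quad
V_\delta=\delta^2\max(n|W_\delta|,\#W_\delta),\quad
a_n(\delta)=k_0^{1/2}(n^{1/2}\delta+n\delta^2/K).
\]

\section{Proof framework}

The first proposition controls the numerator of the posterior. It is proved in Section \ref{s:num}.

\begin{proposition}\label{pp:num}
Let Assumptions \ref{as:loc}, \ref{as:geo} and \ref{as:cov} hold. Let $\delta=\delta_n=O(1)$ satisfy $a_n(\delta)\ll n\delta^2$.

(a) If $\sigma\ge\sigma_0$, there are events $\Omega_n$ with $\PP(\Omega_n)\to1$ such that, for $k\le2k_0$ and $t\ge Ca_n(\delta)$,
\[
\EE\{\II_{\Omega_n}Z_k(V_\delta\ge t)\}\le Ce^{-ct}.
\]

(b) Let $\sigma$ be arbitrary. If Assumption \ref{as:gap} holds, $\delta=\Delta_n/3$ and $K^2\log n\ll b_n$, the same bound holds for $k\le k_0$. Moreover $Z_k\le e^{CK^2}$ on $\Omega_n$ for every $k$.
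\end{proposition}

The next two propositions concern only the prior. They are proved in Section \ref{s:graph}. For a forest $F$, let $\Pi_k(F)$ be the prior probability that the cuts leave $F$.

\begin{proposition}\label{pp:mass}
There is an absolute constant $C_0$ with the following property. Let $h\ge C_0/K$. Let $\Sigma\subset\D$ be closed and nonempty, with $N(\Sigma,u)\le P/u$ for $h\le u\le2$. Let $R_1,\dots,R_k$ be nonempty connected sets, at distance at least $h$ from $\Sigma$, lying in distinct components $O_1,\dots,O_k$ of $\D\setminus\Sigma$. Then there is a law $\QQ$ on spanning forests with $k$ trees such that
\[
\QQ(F)\le\exp\{C_0(P/h+k\log K)\}\,\Pi_k(F).
\]
Under $\QQ$, one first draws $k$ trees, where tree $j$ has all its vertices in $O_j$ and contains every block meeting $R_j$. The other vertices are then attached to these trees by Wilson's algorithm.
\end{proposition}

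\begin{proposition}\label{pp:thick}
For each $p\in(0,1)$ there is $H\ge10$ with the following property. Let $\ell\ge1/K$ and $H\ell\le h\le1/20$. Let $Q^+\subset\D$ be an axis-parallel square with side $9h$ and centre $z$. Let $\T^+$ consist of the edges of $\T$ between blocks contained in $Q^+$. With probability at least $1-p$,

(a) all vertices of $B(z,3\ell)$ are connected in $\T^+$;

(b) each vertex of $B(z,h)$ is connected in $\T^+$ to all of $B(w,4\ell)$, for some $w\in B(z,2h)$.

\noindent For $j$ disjoint squares, the probability that each of them violates (a) or (b) is at most $p^j$.
\end{proposition}

We fix $p$ by $2p^{1/4}=e^{-9\cdot162}$ and take the corresponding $H$. We repeatedly use the following union bound. If any $j$ of $m$ events occur together with probability at most $p^j$, for every $j$, then
\begin{equation}\label{eq:quarter}
\PP(\text{at least $m/4$ of them occur})\le(2p^{1/4})^m=e^{-9\cdot162\,m}.
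\end{equation}

\section{Preliminary lemmas}\label{s:pre}

\begin{lemma}\label{lm:den}
In the setting of Proposition \ref{pp:mass}, give tree $j$ a deterministic coefficient $\vartheta_j$, and put $Y=\EE_\QQ\|f\|^2$. Suppose that $Y\le Y_n$ w.h.p., for a deterministic $Y_n\to\infty$. Then w.h.p.
\[
\log Z_k\ge-C\bigl\{P/h+k\log(nK)+\max_j\|\vartheta_j\|^2+Y_n\bigr\},
\]
where $C$ depends only on $d,\gamma,\sigma$ and the bound on the covariates.
\end{lemma}

\begin{proof}
Fix a forest. Let $\mathcal M\subset\mathbb R^n$ be its space of regression means, of dimension at most $dk$. Integrating $\LR$ over the prior of the coefficients gives
\[
(1+\gamma n)^{-\dim\mathcal M/2}\exp\Bigl[\frac1{2\sigma^2}\Bigl\{\|\xi\|^2-\min_{\mu\in\mathcal M}\Bigl(\|y-\mu\|^2+\frac{\|\mu\|^2}{\gamma n}\Bigr)\Bigr\}\Bigr].
\]
Insert the mean defined by the $\vartheta_j$. The logarithm of the display is then at least
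\[
-Ck\log n-C\max_j\|\vartheta_j\|^2+\sigma^{-2}(\xi^Tf-\|f\|^2/2).
\]
Now change measure from $\Pi_k$ to $\QQ$ and apply Jensen's inequality. Given the design, $\xi^T\EE_\QQ f$ is centred normal with variance at most $\sigma_0^2Y$. It therefore exceeds $-Y_n$ w.h.p.
\end{proof}

\begin{lemma}\label{lm:true}
Under Assumptions \ref{as:loc}--\ref{as:growth} and $a_n\ll n\Delta_n^2$, w.h.p.\ $Z_{k_0}/k_0!\ge e^{-Ca_n}$.
\end{lemma}

\begin{proof}
Put $h=C_0\{K^{-1}+(n^{1/2}J_n)^{-1}\}$. Then
\[
k_0^{1/2}h=C_0a_n/(nJ_n^2)\to0,\qquad k_0^{1/2}/h\le Ca_n .
\]
Apply Lemma \ref{lm:den} with $\Sigma=\Sigma_0$, $P=Ck_0^{1/2}$, $R_l=\D_{l,0}(h)$ and $\vartheta_l=\theta_{l,0}$. By Assumption \ref{as:geo}, $R_l$ is connected and has area at least $c/k_0$. Also $O_l\subset\D_{l,0}$.

We bound $Y$. By (\ref{eq:geo}), the $k_0$ initial trees contain at least $cK^2/k_0$ vertices within distance $Ck_0^{-1/2}$ of any vertex. By the local central limit theorem, a walk hits them within $CK^2/k_0$ steps with probability at least $c$. (Section \ref{s:graph} explains how the outer boundary is handled.) The hitting time thus has mean at most $CK^2/k_0$. By optional stopping, the mean squared displacement of the walk is at most $C/k_0$. A block receives the label of the region in which its walk ends, so Assumption \ref{as:gap} gives
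\[
\EE_\QQ\|\theta(s)-\theta_0(s)\|^2\le CJ_n^2\,\II\{\dist(s,\Sigma_0)<h\}.
\]
The set on the right has area at most $Ck_0^{1/2}h$, and $nk_0^{1/2}h\ge cn/a_n\to\infty$. Hence w.h.p.\ $Y\le CJ_n^2nk_0^{1/2}h\le Ca_n$.

Finally, $k_0J_n^2\le a_n^2/n=o(a_n)$. Together with Assumption \ref{as:growth} and $k_0\le K^2$, this shows that $\max_l\|\theta_{l,0}\|^2$, $k_0\log(nK)$ and $\log k_0!$ are all $O(a_n)$.
\end{proof}

We next define the scale on which coefficients are tested. For $\delta=O(1)$ and a large constant $G$, let
\begin{equation}\label{eq:scale}
\nu=\bigl\lceil K\{G/(n\delta^2)\}^{1/2}\bigr\rceil,\qquad \ell=\nu/K,\qquad g=n\ell^2\delta^2 .
\end{equation}
Then $g\ge G$, and $g\le4G$ when $\nu\ge2$. A \emph{probe} is a rectangle $q$ of area at least $\ell^2/4$ inside one region. Let $X_q$ be its design matrix, and let $\phi_q$ be the projection on the columns of $X_q$. The probe is \emph{informative} if
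\[
X_q^TX_q\succeq c_2n\ell^2I,\qquad\|\phi_q\xi\|^2\le c_2g/16 .
\]
It is \emph{wrong} for a configuration if $\theta(\cdot)$ is constant on $q$ and $q\subset W_\delta$.

\begin{lemma}\label{lm:probe}
Under Assumptions \ref{as:loc} and \ref{as:cov}, the following hold for a small $c_2$, with constants that do not depend on $G$.

(a) Fix $j$ groups of at most $N_0$ probes each, all the probes being disjoint. The probability that every group contains a probe that is not informative is at most $(CN_0e^{-cg})^j$.

(b) Let $\sigma\ge\sigma_0$. Fix the design, a configuration, and at most $m$ disjoint wrong probes. Then
\[
\EE_\xi\bigl[\LR\,\II\{\text{at least $m/4$ of them are informative}\}\bigr]\le2^me^{-cgm}.
\]
\end{lemma}

\begin{proof}
(a) Note that $n\ell^2\ge cg$. By Chernoff's bound, a probe has at least $cn\ell^2$ locations, except with probability $e^{-cg}$. Given such locations, it fails to be informative with probability at most $Ce^{-cg}$. This follows from Hoeffding's inequality for the entries of $X_q^TX_q$ and the $\chi^2_d$ tail.

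The groups are independent given the locations. The conditional failure probability of a group is at most $CN_0e^{-cg}$ plus the indicator that one of its probes has too few locations. These bounds are decreasing functions of disjoint sets of multinomial counts. Such counts are negatively associated \cite{JP}, so the mean of the product is at most the product of the means.

(b) On a wrong informative probe, $\|f_q\|^2\ge c_2g$ and $\xi_q^Tf_q\le\|\phi_q\xi\|\|f_q\|\le\|f_q\|^2/4$. Hence $\LR_q\le\exp\{-c_2g/(4\sigma^2)\}$. Sum over the possible sets of informative probes, and apply (\ref{eq:fubini}) to the rest of the domain.
\end{proof}

\section{Proof of Theorems \ref{th:suff} and \ref{th:beyond} and Corollary \ref{co:adapt}}\label{s:suff}

\begin{proof}[Proof of Theorem \ref{th:beyond}]
Let $\delta=\Delta_n/3$, $W=W_\delta$ and $V=V_\delta$. Assign cluster $j$ to region $l$ if $\|\theta_j-\theta_{l,0}\|<\delta$. A cluster is assigned to at most one region. Let $u$ be the number of regions with no assigned cluster. They lie in $W$, so
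\begin{equation}\label{eq:miss}
(k_0-k)_+\le u\le Ck_0|W|\le CV/b_n .
\end{equation}
At most $k-k_0+u$ regions have several assigned clusters. If region $l$ has exactly one, that cluster contains $\D_{l,0}\setminus W$. So each sum in the definition of $\epsilon$ is at least $1-|W|-C(k-k_0+u)/k_0$. Since $k_0\log n=O(a_n)=o(n)$, w.h.p.\ every region has at most $Cn/k_0$ locations, and the same reasoning applies to $\epsilon_n$. Thus
\begin{equation}\label{eq:epsV}
\max(\epsilon,\epsilon_n)\le CV/(n\Delta_n^2)+C(k-k_0)_+/k_0 .
\end{equation}

By (\ref{eq:fubini}) and Markov's inequality, w.h.p.\ $\sum_kZ_k/k!\le e^{a_n}$. With Lemma \ref{lm:true}, this gives
\begin{equation}\label{eq:over}
\PP(k\ge k_0+v\mid\data)\le e^{Ca_n-vL}\qquad\text{for all }v,L>0 .
\end{equation}

Let $C'$ be a large constant. By (\ref{eq:miss}), $V\ge C't_n$ implies $V\ge C't_n/2+c(k_0-k)_+b_n$. Since $a_n(\delta)\le a_n$, Proposition \ref{pp:num}(a) and Markov's inequality give a constant $c_1$ such that w.h.p.
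\[
\sum_{k\le2k_0}e^{c_1(k_0-k)_+b_n}Z_k(V\ge C't_n)/k!\le e^{-cC't_n}.
\]
For $0<L\le c_1b_n$, we have $\lambda^{k-k_0}\le e^{c_1(k_0-k)_+b_n}$. Therefore
\begin{equation}\label{eq:under}
\PP(k\le2k_0,\ V\ge C't_n\mid\data)\le e^{Ca_n-cC't_n}.
\end{equation}
None of the events used depends on $\lambda$.

Take $v=C't_n/L$, with $C'$ so large that (\ref{eq:over}) and (\ref{eq:under}) add up to at most $e^{-t_n}$. Outside these two posterior events, (\ref{eq:miss}) and (\ref{eq:epsV}) prove the claim when $k\le2k_0$. When $k>2k_0$, the claimed bound on the errors is trivial, since $\epsilon,\epsilon_n\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:suff}]
For $\sigma\ge\sigma_0$, apply Theorem \ref{th:beyond} and note that $Ct_n/L<1$ for large $n$. Otherwise $K^2\log n=O(L)\ll b_n$. Proposition \ref{pp:num}(b) and Lemma \ref{lm:true} give
\[
\PP(k>k_0\mid\data)\le e^{C(a_n+K^2)-L}\le e^{-L/2}.
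\]
They also give (\ref{eq:under}) with $k\le k_0$ in place of $k\le2k_0$. We conclude by (\ref{eq:miss}) and (\ref{eq:epsV}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:adapt}]
By (\ref{eq:ball}), $r_n\le Ck_0^{1/d}$, so the hypotheses give $r_n\ll n^{1/2}$. Hence $a_n\asymp k_0^{1/2}n^{1/2}r_n\ll b_n$, and Assumption \ref{as:growth} holds. With $\mu_{0i}=x_i^T\theta_0(s_i)$,
\[
\widehat S=\log\sum_kZ_k/k!+\sigma^{-2}(\|\mu_0\|^2/2+\xi^T\mu_0)+O(1).
\]
The first term is $O(a_n)$ w.h.p., by Lemma \ref{lm:true} and (\ref{eq:fubini}).

By (\ref{eq:ball}) and a comparison of volumes, a ball of radius $c'r_n$ contains at most $k_0/2$ true coefficients when $c'$ is small. So $\|\mu_0\|^2/r_n^2$ is a sum of $n$ bounded independent terms whose mean is of order $n$. It follows that $\widehat S\asymp nr_n^2$ w.h.p. With $\omega_n=r_nn^{1/2}k_0^{-3/2-2/d}\to\infty$, we get
\[
L/a_n\asymp\omega_n^{d/(3d+4)},\qquad b_n/L\asymp\omega_n^{(2d+4)/(3d+4)}.
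\]
Theorem \ref{th:beyond} holds simultaneously in $L$, so it applies with $t_n=a_n$.
\end{proof}

\section{Proof of Theorem \ref{th:iff} and Corollary \ref{co:fixed}}\label{s:nec}

In this section $a_n$ and $b_n$ denote the left and right sides of (\ref{eq:window}). Sufficiency follows from Theorem \ref{th:suff}, whose rate is $Ca_n/(k_0b_n)=o(1/k_0)$.

Suppose that (\ref{eq:window}) fails. It is enough to find a truth that violates consistency along a subsequence. We may assume that $k_0$ is constant or tends to infinity, and that one of the following holds:
\begin{itemize}
\item[(I)] $K=O(k_0^{1/2})$;
\item[(II)] $K\gg k_0^{1/2}$, $L\gg a_n$ and $L\ge c_Lb_n$;
\item[(III)] $K\gg k_0^{1/2}$ and $L\le C_La_n$.
\end{itemize}
All the examples have uniform locations and polygonal regions, and they do not vary with $n$ when $k_0$ and $r_n$ are constant. Let $\zeta_i$ be i.i.d.\ uniform on $\{-1,1\}^d$ and independent of the locations.

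Put $h_n=K^{-1}+(n^{1/2}r_n)^{-1}$. In cases (II) and (III), Assumption \ref{as:growth} gives $\log n\le C(v+v^2)$ for $v=r_n(n/k_0)^{1/2}$. So $v\to\infty$, and
\begin{equation}\label{eq:hn}
k_0^{1/2}h_n\to0,\qquad a_n=k_0^{1/2}nr_n^2h_n\ge k_0^{1/2}/h_n .
\end{equation}

\subsection{Case (I): the grid is too coarse}

If $k_0$ is constant, we may take $K$ constant too. Choose rectangular regions with sides of order $k_0^{-1/2}$. Arrange that two of them share a horizontal side at distance at least $ck_0^{-1/2}$ from the horizontal grid lines. Some block then meets each of these two regions in area at least $c/k_0$. Every partition in the model therefore has $\epsilon\ge c/k_0$.

\subsection{Case (II): the penalty is too large}

Take $x_i=\zeta_i$ and rectangular regions with sides of order $k_0^{-1/2}$. Let two of them have a rectangle as their union, and let their coefficients be at distance $\kappa k_0^{-1/d}r_n$. For every small fixed $\kappa$, this is compatible with (\ref{eq:ball}).

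Apply Lemma \ref{lm:den} with $h=C_0h_n$ to the partition in which these two regions are merged and receive one of their two coefficients. W.h.p.\ $Y\le C(a_n+\kappa^2b_n)$, where $C$ does not depend on $\kappa$. Also $Z_{k_0}\le e^{a_n}$ w.h.p., by (\ref{eq:fubini}). For small $\kappa$ we obtain, w.h.p.,
\[
\PP(k=k_0\mid\data)\le\lambda Z_{k_0}/Z_{k_0-1}\le\exp(-L+Ca_n+C\kappa^2b_n)\to0 .
\]

\subsection{Case (III): the penalty is too small}

The example depends on a large constant $P_0$ and a small constant $\kappa\le\min(1/12,1/C_0)$. Below, $c$ and $C$ depend on neither, while $c'$ and $C'$ may depend on both. Let $P=\lceil P_0k_0^{1/2}\rceil$.

\medskip\noindent\textbf{The regions.}
If $k_0\to\infty$, cut $\D$ into $P$ equal horizontal strips, coloured 1 and 2 alternately. Move each dividing line to the nearest midline of a row of blocks. Cut each strip vertically into $\lfloor k_0/P\rfloor$ or $\lceil k_0/P\rceil$ equal rectangles, so that there are $k_0$ in all.

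If $k_0$ is constant, take $P_0\ge k_0$. Let $\D'=\D$ when $k_0=2$. Otherwise let $\D'$ be the lower half of $\D$, and cut the upper half into $k_0-2$ rectangles of colour 1. Split $\D'$ into two interlocking combs, of colours 1 and 2, by a rectilinear curve from its bottom to its top with $P$ horizontal segments of length $1/2$. By nested intervals, we can fix the heights of these segments and pass to a subsequence such that $K$ times each height has fractional part in $[1/4,3/4]$.

Assumption \ref{as:geo} holds in both cases, since the regions are convex or are fixed simple polygons. The set $\Sigma_0$ is connected and has length at most $CP$, so $N(\Sigma_0,u)\le CP/u$ for $u\le2$. The horizontal interfaces between opposite colours have total length at least $P/2$.

\medskip\noindent\textbf{The covariates and coefficients.}
Let $r=r_n/2$, and let $e_1,e_2$ be the first two coordinate vectors. For $a=1,2$, let $\Gamma_a$ be the diagonal matrix with entry $1$ in position $a$ and $\kappa$ elsewhere. On colour $a$, set $x_i=\Gamma_a\zeta_i$. Choose the coefficients of colour 1 within $\kappa r$ of $re_2$, and those of colour 2 within $\kappa r$ of $re_1$, with mutual distances at least $c\kappa rk_0^{-1/d}$. Then (\ref{eq:ball}) and Assumption \ref{as:cov} hold, and
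\begin{equation}\label{eq:zero}
|x_i^T\theta_0(s_i)|\le2d^{1/2}\kappa r\qquad\text{for all }i .
\end{equation}
So the zero coefficient fits both colours well, while a coefficient of one colour fits the other badly.

\medskip\noindent\textbf{A lower bound for $Z_{k_0+1}$.}
Let $w=h_n/\kappa$ and $\rho_0(s)=\dist(s,\Sigma_0)$ for $s\in\D$. Apply Lemma \ref{lm:den} with $h=w$ and
\[
\Sigma=\{\rho_0=2w\},\quad R_0=\{\rho_0\le w\},\quad\vartheta_0=0,\quad R_l=\D_{l,0}(3w),\quad\vartheta_l=\theta_{l,0}\ \ (1\le l\le k_0).
\]
For large $n$, these $k_0+1$ sets are nonempty and connected, and $\Sigma$ separates them. Also $N(\Sigma,u)\le CP/u$ for $w\le u\le2$.

Cluster 0 contains every block whose closure meets $\Sigma_0$. Each other cluster is connected, so it lies inside its own region, where $f_i=0$. Cluster 0 lies in $\{\rho_0<3w\}$, which has area at most $CPw$. By (\ref{eq:hn}) and (\ref{eq:zero}), w.h.p.
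\[
Y\le C\kappa^2r^2nPw\le C\kappa P_0a_n,\qquad P/w\le C\kappa P_0a_n .
\]
With Assumption \ref{as:growth}, it follows that w.h.p.
\begin{equation}\label{eq:wet}
Z_{k_0+1}\ge\exp\{-C(1+\kappa P_0)a_n\}.
\end{equation}

\medskip\noindent\textbf{An upper bound for accurate partitions.}
Let $\A=\{k=k_0,\ \epsilon\le\eta/k_0\}$. We show that, for some $\eta>0$ and along a subsequence, w.h.p.
\begin{equation}\label{eq:dry}
Z_{k_0}(\A)\le\exp(-cP_0a_n).
\end{equation}
Use the scale (\ref{eq:scale}) with $\delta=r/2$. On colour $a$ we have $f_i=\zeta_i^T\Gamma_a\{\theta(s_i)-\theta_0(s_i)\}$. We apply Lemma \ref{lm:probe} with covariates $\zeta_i$ and coefficients $\Gamma_a\theta$, so that its constants and the choice of $G$ do not depend on $P_0$ or $\kappa$. Then $\ell\asymp h_n$.

By (\ref{eq:hn}), we can place $m\ge cP/\ell$ disjoint squares of side $9H\ell$ along the horizontal interfaces, each meeting only two regions, of opposite colours. We position each so that it has a central square of $\nu\times\nu$ blocks with at least a quarter of its area in each region. For $\nu=1$, this is possible by our choice of heights. For $\nu\ge2$, put the centre within $1/(2K)$ of the interface. Each central square thus consists of two probes. We have
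\[
gm\ge cPn\ell r^2\ge cP_0a_n,\qquad k_0\le m/4\ \text{ for large }n .
\]

Let $\A_0$ be the set of configurations for which fewer than $m/2$ central squares lie in a single cluster. Fewer than $k_0$ of the large squares contain a cut edge. So Proposition \ref{pp:thick}(a) and (\ref{eq:quarter}) give $\Pi_{k_0}(\A_0)\le e^{-m}$. If $\nu=1$, then $\A_0$ is empty, and if $\nu\ge2$, then $g\le4G$. In either case, (\ref{eq:fubini}) gives $\EE Z_{k_0}(\A_0)\le e^{-cgm}$.

Outside $\A_0$ we have $\epsilon\ge m\ell^2/8$, because a cluster has only one best-matching region. If $k_0m\ell^2$ is bounded away from zero along a subsequence, then $\A\subset\A_0$ for small $\eta$, and (\ref{eq:dry}) follows.

Otherwise $k_0m\ell^2\to0$, so $a_n\le Cgm\ll nr^2/k_0$. For small $\eta$, on $\A$, each cluster contains half of some region. Indeed, each region lies in one cluster up to area $\eta/k_0$, and two regions sharing that cluster would force $\epsilon>\eta/k_0$. Let $\A_1\subset\A$ be the set on which some $\theta_j$ is at distance at least $r/4$ from the coefficient of its region. There $V_{r/4}\ge c'nr^2/k_0$. By Proposition \ref{pp:num}(a), for large $n$,
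\[
\EE\{\II_{\Omega_n}Z_{k_0}(\A_1)\}\le C'e^{-c'nr^2/k_0}\le e^{-gm}.
\]

On $\A\setminus(\A_0\cup\A_1)$, each $\theta_j$ is within $r/3$ of $re_a$ for some $a\in\{1,2\}$. For any region $l$ of colour $a$, coordinate $a$ then gives $\|\Gamma_a(\theta_j-\theta_{l,0})\|\ge r/2$. So every central square that lies in a single cluster contains a wrong probe, and there are at least $m/2$ such squares. For large $G$, Lemma \ref{lm:probe}(a) and (\ref{eq:quarter}) show that w.h.p.\ fewer than $m/4$ central squares contain a probe that is not informative. On this event, by Lemma \ref{lm:probe}(b), the contribution of $\A\setminus(\A_0\cup\A_1)$ has expectation at most $2^me^{-cgm}\le e^{-cgm/2}$. Adding the three bounds and applying Markov's inequality proves (\ref{eq:dry}).

\medskip\noindent\textbf{Conclusion.}
By (\ref{eq:wet}) and (\ref{eq:dry}), w.h.p.
\[
\PP(\A\mid\data)\le(k_0+1)e^LZ_{k_0}(\A)/Z_{k_0+1}\le\exp\{(C_L+C+C\kappa P_0-cP_0)a_n\}.
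\]
This tends to zero for small $\kappa$ and large $P_0$. Theorem \ref{th:iff} is proved.\hfill$\square$

\begin{proof}[Proof of Corollary \ref{co:fixed}]
The equivalence and the rate follow from Theorems \ref{th:suff} and \ref{th:iff}. Now give $\lambda$ a fixed prior. If $K$ is bounded along a subsequence, Case (I) applies. If $K\to\infty$, the prior probability of $k_0+1$ clusters stays bounded away from zero. Then (\ref{eq:wet}) and (\ref{eq:dry}), which do not involve $\lambda$, give $\PP(\A\mid\data)\to0$ along a subsequence.
\end{proof}

\section{Proof of Proposition \ref{pp:minimax}}\label{s:minimax}

Take uniform locations and $x_i=\zeta_i$. Cut $\D$ into $\min(\lceil2k_0^{1/2}\rceil,\lfloor k_0/2\rfloor)$ equal columns. Cut each column into equal rectangles, $k_0$ in all, with numbers differing by at most one between columns. Give the rectangle with centre $z_l$ the coefficient $Ck_0^{1/2}\Delta_n(z_l,0,\dots,0)$.

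Let $h=c/(n^{1/2}\Delta_n)=o(k_0^{-1/2})$. Place $m\asymp k_0^{1/2}/h$ disjoint squares of side $h$ just above the horizontal interfaces. For each vector in $\{0,1\}^m$, transfer the selected squares to the region below.

Assumption \ref{as:gap} holds with $J_n\asymp\Delta_n$. Each region lies between two graphs and has perimeter $O(k_0^{-1/2})$. For $t$ up to a quarter of its height, the nonempty vertical sections of $\D_{l,0}(t)$ are intervals meeting one horizontal segment of that set. For large $k_0$, the set is empty for all larger $t$. So Assumption \ref{as:geo} holds.

The distance $\epsilon$ between two members of the family is $2h^2$ times their Hamming distance. Members at Hamming distance one have Kullback--Leibler divergence at most $Cnh^2\Delta_n^2\le1/2$ for small $c$. Their total variation distance is therefore at most $1/2$. By Assouad's lemma \cite[Theorem 2.12]{Tsy}, any estimator of the vector has expected Hamming error at least $m/4$ at some member. Its error there is at least $m/8$ with probability at least $1/8$. Apply this to the member nearest to $\widehat\pi$. On that event, the triangle inequality gives $\epsilon(\widehat\pi,\pi_0)\ge mh^2/8\asymp k_0^{1/2}h$.\hfill$\square$

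\section{Proof of Proposition \ref{pp:num}}\label{s:num}

\noindent\textbf{Tiles and cells.}
Use the scale (\ref{eq:scale}). The hypothesis $a_n(\delta)\ll n\delta^2$ gives
\[
k_0^{1/2}\ell\to0,\qquad k_0^{1/2}g/\ell\le Ca_n(\delta).
\]
Divide the grid into rectangular \emph{tiles} whose sides have between $\nu$ and $2\nu-1$ blocks. Separately, divide $\D$ into $M^2$ square \emph{cells} of side $h=1/M$, where $M=\lfloor1/(H\ell)\rfloor$. Cells are neighbours if they share a side or a corner.

For a cell $Q$, let $Q^+$ be the concentric square of side $9h$. Call $Q$ \emph{interior} if the closure of $Q^+$ misses $\Sigma_0$. In that case $Q^+$ lies in one region, and the tiles it contains are probes. Let $\mathcal B$ be the set of all other cells. By (\ref{eq:geo}), $|\mathcal B|\le Ck_0^{1/2}M$.

An interior cell $Q$ is \emph{thick} if each block meeting $Q$ is connected in $\T^+$ to all blocks of some tile contained in $Q^+$. Property (b) of Proposition \ref{pp:thick} implies thickness. If $\nu=1$, every interior cell is thick.

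\medskip\noindent\textbf{Counting.}
For a configuration with $k\le2k_0$, let $\mathcal S$ consist of $\mathcal B$ and all cells meeting $W_\delta$. Consider a component of $\mathcal S$ that misses $\mathcal B$. It lies in one region $l$ and meets a cluster $j$ with $\|\theta_j-\theta_{l,0}\|\ge\delta$. Every neighbour of one of its cells lies in region $l$, and so belongs to the component if it meets cluster $j$. Since the cluster is connected, the component covers it entirely. Hence at most $2k_0$ components of $\mathcal S$ miss $\mathcal B$.

Call a set of cells \emph{admissible} if it contains $\mathcal B$ and at most $2k_0$ of its components miss $\mathcal B$. Such a set is found by exploring neighbours, starting from $\mathcal B$ and at most $2k_0$ further cells. The number of admissible sets with at most $m$ cells is therefore at most
\[
\{eM^2/(2k_0)\}^{2k_0}\,2^{8m}\le\exp\{2(2k_0)^{1/2}M\}\,2^{8m}\le e^{7m}
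\]
for $m\ge m_0:=\lceil Ck_0^{1/2}M\rceil$. We take $C$ so large that also $m_0\ge2|\mathcal B|$. Note that $m_0\to\infty$ and $gm_0\le Ca_n(\delta)$.

In each admissible set with $m\ge m_0$ cells, select once and for all $m'=\lceil m/162\rceil$ interior cells whose squares $Q^+$ are disjoint. This is possible by considering the 81 residue classes of cell indices modulo 9. For large $n$, $2k_0\le m'/4$.

\medskip\noindent\textbf{The event $\Omega_n$.}
Let $\Omega_n$ be the event that, for all $m\ge m_0$,
\begin{itemize}
\item in each admissible set with $m$ cells, fewer than $m'/4$ selected cells have a tile in $Q^+$ that is not informative;
\item each admissible set with at most $m$ cells contains at most $Cnh^2m$ locations.
\end{itemize}
Each $Q^+$ contains at most $CH^2$ tiles. For large $G$, a given set violates the first condition with probability at most $e^{-9m}$, by Lemma \ref{lm:probe}(a) and (\ref{eq:quarter}). Since $nh^2\ge1$, Chernoff's bound gives the same for the second. Thus $\PP(\Omega_n^c)\le2\sum_{m\ge m_0}e^{-2m}\to0$. On $\Omega_n$,
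\begin{equation}\label{eq:Vm}
V_\delta\le Cg\max(|\mathcal S|,m_0).
\end{equation}
It now suffices to prove that, for $m\ge m_0$,
\begin{equation}\label{eq:shell}
\EE\{\II_{\Omega_n}Z_k(|\mathcal S|=m)\}\le2e^{-cgm}.
\end{equation}
Indeed, by (\ref{eq:Vm}), $V_\delta\ge t\ge Ca_n(\delta)$ forces $|\mathcal S|\ge\max(m_0,ct/g)$, and we can sum over $m$.

\medskip\noindent\textbf{Proof of (a).}
Consider the trees for which some admissible set with $m$ cells has at least $m'/4$ selected cells that are not thick. By Proposition \ref{pp:thick} and (\ref{eq:quarter}), their prior mass is at most $e^{7m-9m}$. There are no such trees if $\nu=1$, and $g\le4G$ if $\nu\ge2$. By (\ref{eq:fubini}), they contribute at most $e^{-cgm}$ to (\ref{eq:shell}).

Take any other configuration with $|\mathcal S|=m$. At least $m'/2$ of its selected cells are thick and have no cut edge in $\T^+$. Each such cell meets $W_\delta$, so its square $Q^+$ contains a wrong tile. Choose one tile for each cell, as a function of the configuration. On $\Omega_n$, at least $m'/4$ of these tiles are informative. By Lemma \ref{lm:probe}(b) and Fubini's theorem, these configurations contribute at most $2^{m'}e^{-cgm'}$. For large $G$, this proves (\ref{eq:shell}).

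\medskip\noindent\textbf{Proof of (b).}
Now $\nu=1$ and $g\gg k_0\log n$. We shrink $\Omega_n$ by intersecting it with the further w.h.p.\ events below.

By Lemma \ref{lm:probe}(a), w.h.p.\ all blocks lying inside a region are informative. Each selected cell of $\mathcal S$ supplies a wrong block. So $\|f\|^2\ge cgm$ whenever $|\mathcal S|=m\ge m_0$.

Let $\phi_\pi$ be the projection on the span of the true mean and the regression means of a partition $\pi$. Then
\begin{equation}\label{eq:proj}
\sigma^2\log\LR\le\|\phi_{\pi^*}\xi\|^2-\|f\|^2/4 .
\end{equation}
All these spaces lie in one space of dimension at most $dK^2+1$, and $K\to\infty$. So w.h.p.\ $\max_\pi\|\phi_\pi\xi\|^2\le CK^2$, which gives $Z_k\le e^{CK^2}$.

Let $k\le k_0$. If $W_\delta$ contains a region, then $gm\ge cb_n\gg K^2$, and (\ref{eq:proj}) gives $\LR\le e^{-cgm}$. Otherwise, the assignment of Section \ref{s:suff} is a bijection between clusters and regions. Every block that misses $W_\delta$ then lies in the region assigned to its cluster. So the partition is determined by the positions and labels of at most $Cm$ blocks, and it belongs to a deterministic family of at most $n^{Cm}$ partitions. Each has a projection of rank at most $dk_0+1$. By the $\chi^2$ tail and a union bound, w.h.p.\ $\|\phi_\pi\xi\|^2\le Cm\log n=o(gm)$ on these families, for all $m\ge m_0$. Again $\LR\le e^{-cgm}$, and (\ref{eq:shell}) follows.\hfill$\square$

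\section{Graph results and theory}\label{s:graph}

\subsection{General facts and a filling lemma}

For a nonempty vertex set $A$, let $F_A$ be the uniform spanning forest in which each tree contains exactly one vertex of $A$. The \emph{branch} of a vertex is its path to $A$. We use the following known results.
\begin{itemize}
\item \emph{Wilson's algorithm} \cite{Wil}. Take the vertices in any order. From each, run a random walk until it hits the current forest, initially $A$, and add its loop erasure. The result has the law of $F_A$.
\item \emph{Negative association} \cite{FM}, \cite[Chapter 4]{LP}. For $\T$, two increasing events on disjoint edge sets are nonpositively correlated, and so are two decreasing events.
\item \emph{Random walk estimates} \cite[Chapter 6]{LL}. Let $A$ be a connected subset of the square lattice with diameter at least $R$. A walk from $v$ moves distance $R$ by the time it hits $A$ with probability at most $C\{\dist(v,A)/R\}^{1/2}$. This is the Beurling estimate. Also, for $R\ge2$, a walk on $\mathbb Z^2$ started within $R/2$ of the origin hits it before leaving the disc of radius $R$ with probability at least $c/\log R$.
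\end{itemize}
Add loops at the boundary of the grid so that each vertex has four possible moves. This does not affect Wilson's algorithm. The walk is then the image of the walk on the infinite lattice under reflection in the sides of $\D$. The reflection map fixes $\D$ and does not increase distances. So upper bounds on displacements and hitting times carry over to the grid.

The next lemma is a form of the filling-in argument of \cite{Sch,BM}. We prove the version we need.

\begin{lemma}\label{lm:fill}
There is a nondecreasing function $\psi$, not depending on $K$, with $\psi(u)\to0$ as $u\to0$ and the following property. Suppose that each connected component of $A$ meeting $B(z,3R)$ has diameter at least $R$.

(a) If every vertex of $B(z,2R)$ is within $uR$ of $A$, then with probability at least $1-\psi(u)$ all branches of $F_A$ from $B(z,R)$ stay in $B(z,2R)$.

(b) If $A$ meets $B(z,uR)$, then with probability at least $1-\psi(u)$ all branches of $F_A$ from $B(z,uR)$ stay in $B(z,2R)$.
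\end{lemma}

\begin{proof}
We may assume that $u$ is small.

(a) Put $R_j=R(1+2^{-j/2})$ and $\delta_j=u2^{-j}R$. At stage $j\ge1$, run Wilson's algorithm from a $\delta_j$-net of $B(z,R_j)$ with at most $C4^ju^{-2}$ vertices. Call the stage successful if all its walks stay in $B(z,R_{j-1})$.

After $j\ge0$ successful stages, every vertex of $B(z,R_j)$ is within $\delta_j$ of a connected set of forest vertices of diameter at least $R$. If $\delta_j<1/K$, that ball is already in the forest. Otherwise, by the Beurling estimate, a walk from any vertex of the ball is absorbed before moving distance $C\delta_j$ with probability at least $1/2$. A walk of stage $j+1$ must travel $R_j-R_{j+1}\ge2^{-j/2}R/4$ to leave the ball. By the strong Markov property, it does so with probability at most $2\exp(-c2^{j/2}/u)$. So some stage fails with probability at most
\[
\sum_{j\ge0}C4^ju^{-2}\exp(-c2^{j/2}/u),
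\]
which tends to zero with $u$. For large $j$, the net contains all of $B(z,R)$.

(b) First run walks from a $u^{9/8}R$-net of $B(z,2uR)$ with at most $Cu^{-1/4}$ vertices. By the Beurling estimate, each leaves $B(z,2R)$ with probability at most $Cu^{1/2}$. If none does, apply (a) to the enlarged root set, with $(uR,u^{1/8})$ in place of $(R,u)$.
\end{proof}

\subsection{Proof of Proposition \ref{pp:mass}}

Fix $u\in(0,1)$ with $\psi(u)\le1/2$. Put $\rho(z)=\dist(z,\Sigma)$ and $r(z)=u\rho(z)/20$. For large $C_0$, we have $r(z)\ge1/K$ on $\bigcup_jR_j$.

\medskip\noindent\textbf{A covering.}
For each $i\ge0$, choose a maximal $(u2^ih/20)$-separated subset of
\[
\Bigl\{z\in\bigcup_jR_j:\ 2^ih\le\rho(z)<2^{i+1}h\Bigr\}.
\]
It has at most $CP/(2^ih)$ points, so at most $CP/h$ points are chosen in all. Consider the closed discs of radius $r(z)$ around them. These discs miss $\Sigma$, so those centred in $R_j$ cover $R_j$. Since $R_j$ is connected, we can order its discs so that each one after the first shares a point of $R_j$ with an earlier one. We start with a disc whose centre has the largest value of $\rho$, say $\rho_j$. Let $v_j$ be the block containing that centre.

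\medskip\noindent\textbf{Growing the trees.}
Run Wilson's algorithm with $A=\{v_1,\dots,v_k\}$. For each $j$, first start from a vertex at distance between $\rho_j/10$ and $\rho_j/5$ from $v_j$. With probability at least $c/\log K$, the walk reaches $v_j$ within $B(v_j,\rho_j/2)\subset O_j$. Tree $j$ then has diameter at least $\rho_j/10$.

Next, treat the discs of $R_j$ in order. For the disc centred at $z$, run the algorithm from all vertices of $B(z,2r(z))$. These include all blocks meeting the disc. Call the step successful if all the new branches stay in $B(z,\rho(z)/5)\subset O_j$.

Suppose that all earlier steps succeeded. Then tree $j$ is the only tree with vertices in $O_j$, it meets $B(z,2r(z))$, and its diameter is at least $\rho(z)/10$. By Lemma \ref{lm:fill}(b) with $R=\rho(z)/10$, the step succeeds with probability at least $1/2$. In that case the new branches join tree $j$.

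Thus all steps succeed with probability at least $(c/\log K)^k2^{-CP/h}$. Let $\QQ$ be the law of $F_A$ conditional on this event. It has the stated two-stage form.

\medskip\noindent\textbf{Comparison with the prior.}
Let $\tau$ be the number of spanning trees and $\tau_A$ the number of forests rooted at $A$. Any spanning tree becomes such a forest after $k-1$ cuts, and the grid has at most $2K^2$ edges. So $\tau\le\tau_A(2K^2)^{k-1}$. Conversely, each such forest $F$ arises from at least one tree and one set of cuts. Hence
\[
\Pi_k(F)\ge\tau^{-1}K^{-2(k-1)}\ge(2K^4)^{-(k-1)}\,\PP(F_A=F).
\]
Combining this with the probability of success proves the proposition.\hfill$\square$

\subsection{Proof of Proposition \ref{pp:thick}}

Properties (a) and (b) are increasing events determined by $\T^+$. So the last assertion follows from the first by negative association.

Let $A$ be the set of blocks not contained in $Q^+$. It is connected, has diameter at least $1/2$, and misses $B(z,4h)$. Conditioning $\T$ to contain a fixed spanning tree of $A$ turns its remaining edges into $F_A$. By negative association, this cannot increase the probability of (a) and (b). We may therefore work with $F_A$.

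Choose a $uh$-net of $B(z,2h)$ with at most $Cu^{-2}$ vertices, including the vertex nearest to $z$. Run Wilson's algorithm from the net first, and apply Lemma \ref{lm:fill}(a) with $R=h$. Except with probability $\psi(u)$, the branch of every vertex of $B(z,h)$ meets the branch of a net point inside $B(z,2h)$. Each such vertex is then connected to a net point without passing through $A$.

Now fix a net point $w$ and generate its branch first. Apply Lemma \ref{lm:fill}(b) at $w$ with $R=h/2$. Except with probability $\psi(8/H)$, all branches from $B(w,4\ell)$ meet the branch of $w$ inside $B(w,h)$. That ball is then connected to $w$ without passing through $A$.

These events together imply (a) and (b). They fail with probability at most $\psi(u)+Cu^{-2}\psi(8/H)$. This is below $p$ if we choose first $u$ small and then $H$ large.\hfill$\square$

\end{document}
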